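# The Volume of Halfspace Depth Regions of Log-Concave Distributions, and the Weights of Functional Depth

Claude

*Autonomous unpublished manuscript*

The multivariate functional halfspace depth weighs each time point by the volume of a depth region at a level α. We determine this volume up to a factor 1+o(1) as the dimension K grows, uniformly over log-concave distributions. It equals the volume for the Gaussian law with the same covariance, times the exponential of an explicit combination of Mardia's skewness and kurtosis. The level is fixed and lies below a constant $\alpha_c\in(1/4,1/e)$, which cannot be raised. Under central symmetry every fixed α < 1/2 is allowed. For processes with log-concave cross-sections, the formula shows exactly when the weights become independent of $\alpha<\alpha_c$. Under the same assumptions, and for sample sizes with $N/K\to\infty$, the sample volume is ratio-consistent if and only if $N/K^{5/2}\to\infty$.

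**Keywords:** halfspace depth, functional data, floating body, log-concavity, high dimension.

## 1 Introduction

Depth functions rank curves from the centre outwards, and so provide estimates of their location, their spread and their outlyingness. For curves with values in $\mathbb R^K$, Claeskens, Hubert, Slaets and Vakili (2012) average the halfspace depth of Tukey (1975) over time. Their multivariate functional halfspace depth (MFHD) adds a weight to the integrated depth of Fraiman and Muniz (2001). Each time point counts in proportion to the volume of the depth region at a level α, which is meant to measure local variability. They also propose to enlarge K by appending derivatives, integrals and warping functions.

Three questions arise. What does this volume measure? Does the choice of α matter? How many curves are needed to estimate it? For elliptical cross-sections of one common type, the regions are ellipsoids (Zuo and Serfling, 2000) and α cancels. Claeskens et al. note this, see little effect of α in their simulations, and study consistency for fixed K. Beyond the elliptical case the questions are delicate, because a relative error of order 1/K in the radius of a region already changes its volume by a constant factor.

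Depth regions are the floating bodies of convex geometry (Nagy et al., 2019). For uniform laws on convex bodies, their volume is well understood when K is fixed and α → 0 (Bárány and Larman, 1988; Schütt and Werner, 1990). For fixed α < 1/e, the region of a log-concave law lies between two constant multiples of the covariance ellipsoid, an observation that goes back to Milman and Pajor (1989). Comparisons with centroid bodies and with level sets of the Cramér transform are given by Brazitikos et al. (2024) and Giannopoulos and Tziotziou (2025). At a fixed level these results determine the volume only within a factor $C^K$. On the sample side, errors of order $\sqrt{K/N}$ in Hausdorff distance (see Brunel, 2019) control the volume when $N\gg K^3$.

In this paper the factor $C^K$ is replaced by 1+o(1). Let z be the upper α-quantile of the standard normal law, and let $\omega_K$ be the volume of the unit ball. For every fixed $\alpha<\alpha_c$, and uniformly over log-concave laws μ with covariance Σ, we prove

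$$\operatorname{vol}D_\alpha(\mu)=\omega_Kz^K\sqrt{\det\Sigma}\;\exp\Big\{\frac{z^2-3}{8}\gamma_2-\frac{(z^2-1)^2}{6z^2}\gamma_1+o(1)\Big\}.$$

Here $\gamma_1$ and $\gamma_2$ are the skewness and excess kurtosis of Mardia (1970), divided by K. The range includes the levels 1/4 and 1/6 used by Claeskens et al. We then show that $K^{5/2}$ is the exact order of the sample size at which the sample region starts to reproduce this volume.

The proof builds on the central limit theorem for convex bodies (Klartag, 2007), by which most projections of μ are nearly normal. Rates of order 1/K, up to a logarithm, were found by Klartag and Sodin (2012) and Bobkov et al. (2020). Statements about most projections do not suffice here, since a depth region is cut out by all halfspaces. We show that a typical projection is nearly independent of *every* orthogonal one. This locates the halfspace that determines the depth of a typical point. We then expand its mass with error o(1/K), and use isoperimetry to show that the remaining directions carry negligible volume.

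Section 2 states the population and finite sample results. Section 3 evaluates the formula in examples, and Section 4 discusses its limits. The proofs are in the Appendix.

## 2 The volume of depth regions and the weight function

### 2.1 Notation

For a probability measure μ on $\mathbb R^K$, the halfspace depth and the depth region are

$$\mathrm{HD}(x;\mu)=\inf_{|u|=1}\mu\{y:\langle u,y\rangle\ge\langle u,x\rangle\},\qquad D_\alpha(\mu)=\{x:\mathrm{HD}(x;\mu)\ge\alpha\}.$$

Let $\mathcal Y$ be a K-variate process on a compact interval U, and let $\mu_t$ be the law of $\mathcal Y(t)$. The depth of a continuous curve $x(\cdot)$ is

$$\mathrm{MFHD}(x;\alpha)=\int_U\mathrm{HD}(x(t);\mu_t)\,w_\alpha(t)\,dt,\qquad w_\alpha(t)=\frac{\operatorname{vol}D_\alpha(\mu_t)}{\int_U\operatorname{vol}D_\alpha(\mu_s)\,ds}.\tag{1}$$

We call μ *log-concave* if it has a log-concave density on $\mathbb R^K$. Let Y have law μ and covariance Σ. The vector $X=\Sigma^{-1/2}(Y-EY)$ is *isotropic*, that is, it has mean zero and identity covariance. With X′ an independent copy of X, put

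$$\gamma_1(\mu)=\frac{E\langle X,X'\rangle^3}{K},\qquad\gamma_2(\mu)=\frac{E|X|^4-K(K+2)}{K}.$$

For log-concave μ both are bounded by universal constants (Lemma 2).

The standard normal density and distribution function are φ and Φ, and $\bar\Phi=1-\Phi$. We define $z=z_\alpha$ by $\bar\Phi(z)=\alpha$. The variable G is standard normal and $\mathcal E$ is standard exponential. Both are independent of everything else.

### 2.2 Population results

#### 2.2.1 The volume formula

**Definition 1.** *For s > 0 let z(s) be the unique solution z of $P\{G+s(\mathcal E-1)\ge z\}=\bar\Phi(z)$. Put $z_c=\sup_{s>0}z(s)$ and $\alpha_c=\bar\Phi(z_c)$. If $0<\alpha<\alpha_c$, let $\mathcal M_K(\alpha)$ be the class of all log-concave laws on $\mathbb R^K$. If $\alpha_c\le\alpha<1/2$, let it be the class of centrally symmetric ones.*

Lemma 1 shows that z(s) is well defined and that $1/4<\alpha_c<1/e$. Numerically $\alpha_c\approx0.336$, a value that the proofs do not use. Write

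$$R_\alpha(\mu)=\frac{\operatorname{vol}D_\alpha(\mu)}{\omega_Kz^K\sqrt{\det\Sigma}},\qquad Q_\alpha(\mu)=\frac{z^2-3}{8}\gamma_2(\mu)-\frac{(z^2-1)^2}{6z^2}\gamma_1(\mu).\tag{2}$$

The denominator of $R_\alpha$ is the volume of the depth region of a Gaussian law with covariance Σ.

**Theorem 1.** *Fix α ∈ (0,1/2). As K → ∞,*

$$\sup_{\mu\in\mathcal M_K(\alpha)}|\log R_\alpha(\mu)-Q_\alpha(\mu)|\to0.$$

*Moreover, there is a constant $C_\alpha$ such that $1/C_\alpha\le R_\alpha(\mu)\le C_\alpha$ for every K ≥ 1 and every $\mu\in\mathcal M_K(\alpha)$.*

Without symmetry, both conclusions fail from $\alpha_c$ onwards.

**Theorem 2.** *Fix $\alpha\in[\alpha_c,1/2)$ and n ≥ 1. Let $\mu_K$ be the product of n standard exponential and K − n standard normal laws. Then $Q_\alpha(\mu_K)\to0$, but $\limsup_KR_\alpha(\mu_K)\le2^{-n}$.*

#### 2.2.2 The choice of the level

The next result concerns a sequence of processes, one in each dimension. Condition (A.1) of the Appendix asks for continuous paths and for cross-sections in $\mathcal M_K(\alpha)$.

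**Corollary 1.** *Assume (A.1).*

*(i) Let $\tilde w_\alpha$ be the probability density on U proportional to $\sqrt{\det\Sigma(t)}\exp Q_\alpha(\mu_t)$. Then $\sup_t|w_\alpha(t)/\tilde w_\alpha(t)-1|\to0$.*

*(ii) For two fixed levels, the ratio $w_\alpha/w_{\alpha'}$ is bounded by a constant that depends only on α and α′.*

*(iii) We have $\sup_t|w_\alpha(t)/w_{\alpha'}(t)-1|\to0$ for all $\alpha,\alpha'\in(0,\alpha_c)$ if and only if the oscillations of $\gamma_1(\mu_t)$ and $\gamma_2(\mu_t)$ over U both tend to zero.*

Under these assumptions the weight therefore measures the square root of the generalized variance, up to a factor that stays bounded in all dimensions. The level acts only through changes of skewness and kurtosis over time.

### 2.3 Finite sample results

Let $\mu_N$ be the empirical measure of N independent observations from μ. Write $D_\alpha=D_\alpha(\mu)$ and $D_{\alpha,N}=D_\alpha(\mu_N)$.

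**Theorem 3.** *Fix α ∈ (0,1/2), and let K → ∞ and N/K → ∞. The following hold uniformly over $\mu\in\mathcal M_K(\alpha)$.*

*(i) If $N/K^{5/2}\to\infty$, then $E\operatorname{vol}(D_{\alpha,N}\,\triangle\,D_\alpha)=o(\operatorname{vol}D_\alpha)$.*

*(ii) For a constant c > 0 that depends only on α,*

$$\frac{E\operatorname{vol}D_{\alpha,N}}{\operatorname{vol}D_\alpha}\le\exp\{-c\,(K^{5/2}/N)^{2/3}\}+o(1).$$

*Hence, along any sequence of such laws, $\operatorname{vol}D_{\alpha,N}/\operatorname{vol}D_\alpha\to1$ in probability if and only if $N/K^{5/2}\to\infty$.*

The threshold is the same for every sequence of laws in the class, including the Gaussian one. It comes from a downward bias of order $(K/N)^{2/3}$ in the sample depth, a high-dimensional instance of the cube root phenomenon of Kim and Pollard (1990). This bias affects the volume as soon as it reaches the order 1/K.

For N independent curves, define $\mathrm{MFHD}_N$ by using the empirical cross-sections in (1).

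**Corollary 2.** *Assume (A.1), K → ∞ and $N/K^{5/2}\to\infty$. Then $\sup_x|\mathrm{MFHD}_N(x;\alpha)-\mathrm{MFHD}(x;\alpha)|\to0$ in probability. The same holds if dt is replaced, in both depths, by positive quadrature weights on any finite grid.*

## 3 Examples

The table gives the limit of $R_\alpha$ according to Theorem 1.

| Distribution | $\lim\gamma_1$ | $\lim\gamma_2$ | α = 1/4 | α = 1/6 | α = 0.05 |
|---|---|---|---|---|---|
| Uniform on a ball | 0 | −2 | 1.89 | 1.68 | 1.08 |
| Uniform on a cube | 0 | −6/5 | 1.46 | 1.36 | 1.05 |
| Independent Laplace | 0 | 3 | 0.39 | 0.46 | 0.90 |
| Independent exponential | 4 | 6 | 0.10 | 0.21 | 0.39 |

For instance, for fixed α < 1/2 the floating body of the unit cube has volume

$$(1+o(1))\,\omega_K\,(z/\sqrt{12})^K\,e^{3(3-z^2)/20}.$$

Next, let $\mathcal Y$ have independent coordinates $\sqrt{1-t}\,G_j+\sqrt t\,(\mathcal E_j-1)$ on [0,1]. Its covariance is the identity at all times, while $\gamma_1=4t^3$ and $\gamma_2=6t^2$. The ratio $w_\alpha(1)/w_\alpha(0)$ converges to the values in the last row of the table. So the weights vary tenfold at α = 1/4 although the covariance is constant, and passing to α = 1/6 more than doubles the ratio.

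## 4 Discussion

For log-concave laws in high dimension and fixed $\alpha<\alpha_c$, the volume of a depth region is asymptotically determined by the moments up to order four. Its sample version requires $N\gg K^{5/2}$ observations.

The level is fixed throughout, and the compactness argument in Lemma 3 gives no rate for the o(1) terms. We do not know how fast α may tend to zero with K. Theorem 3(ii) concerns volumes. A bias that is the same at all time points cancels in (1), so the normalized weights of particular processes may need fewer curves than Corollary 2 requires.

## A Appendix

### A.1 Assumptions and tools

(A.1) The process $\mathcal Y$ has continuous paths, and $\mu_t\in\mathcal M_K(\alpha)$ for every t ∈ U and every level α under consideration.

Theorems 1–3 are affine invariant, so we let X ∼ μ be isotropic and log-concave. Positive constants c and C depend only on α and on displayed indices. Terms o(·) refer to K → ∞ and are uniform in μ. Tensor norms ‖·‖ are Hilbert–Schmidt norms. The vector θ has the uniform law σ on the unit sphere, with expectation $E_\theta$, and $\nabla_S$ is the spherical gradient.

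We use the following known results.

**(T1)** For smooth f, $\operatorname{Var}f(X)\le C\,E|\nabla f(X)|^2$ with C universal. This is the Kannan–Lovász–Simonovits conjecture, proved in 2026 (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026).

**(T2)** A polynomial f of degree d in a log-concave vector satisfies $\|f\|_{L^p}\le C_{p,d}\|f\|_{L^2}$ (Carbery and Wright, 2001).

**(T3)** Marginals of log-concave functions are log-concave. A closed halfspace that contains the mean of a log-concave law has mass at least 1/e. An isotropic log-concave density on ℝ is at most 1 (see Lovász and Vempala, 2007).

**(T4)** Isotropic log-concave densities on $\mathbb R^d$ are bounded by $C_de^{-c_d|y|}$ (Kim and Samworth, 2016). If log-concave laws converge weakly to a law not supported on a hyperplane, then the limit is log-concave. The densities then converge in $L^1$, and locally uniformly in the interior of the limiting support (Cule and Samworth, 2010).

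We also use the Poincaré and isoperimetric inequalities on the sphere, the inequalities of Bernstein and McDiarmid, and the Vapnik–Chervonenkis bound

$$E\sup_H|\mu_N(H)-\mu(H)|\le C\sqrt{K/N}\tag{3}$$

over halfspaces H (see Boucheron et al., 2013).

By (T4), the isotropic log-concave laws on $\mathbb R^d$ form a compact set, and points of positive depth are interior to the support. This gives one more fact.

**(T5)** For d ≤ 2, an isotropic log-concave density is at least c on the ball of radius c around any point of depth at least α/4.

Let $q_\alpha(u)$ be the upper α-quantile of $\langle u,X\rangle$, and write $q=q_\alpha$. It is positively homogeneous, and $D_\alpha=\{x:\langle u,x\rangle\le q(u)\text{ for all }u\}$. Let |u| = 1 and $\alpha/4\le\alpha'\le\alpha''\le3/4$. Chebyshev's inequality, (T3) and (T5) give

$$q(u)\le\alpha^{-1/2},\qquad\alpha''-\alpha'\le q_{\alpha'}(u)-q_{\alpha''}(u)\le C(\alpha''-\alpha').\tag{4}$$

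If $\mu\in\mathcal M_K(\alpha)$ then also $q(u)\ge c$, because $q_{1/e}\ge0$ in general and $q_{1/2}=0$ under symmetry. Therefore, for small ε ≥ 0 and for t ≥ 0 with $\alpha+\varepsilon-t\ge\alpha/4$,

$$(1-C\varepsilon)D_\alpha\subset D_{\alpha+\varepsilon},\qquad D_{\alpha+\varepsilon-t}\subset(1-c\varepsilon+Ct)D_\alpha.\tag{5}$$

Since q > 0, the radial function ρ of $D_\alpha$ satisfies

$$\rho(\theta)=\inf_{w\perp\theta}q(\theta+w),\qquad R_\alpha(\mu)=E_\theta(\rho/z)^K.\tag{6}$$

In Theorems 1 and 3 we may replace X by $\sqrt{1-t}\,X+\sqrt t\,\Gamma$, where Γ is an independent standard Gaussian vector and t > 0 is small. This preserves $\mathcal M_K(\alpha)$. As t → 0, the laws converge in total variation and the moments converge. By (5), the volumes converge and the level set $\{\mathrm{HD}=\alpha\}$ is null. The two bounds of Theorem 3 pass to the limit by Fatou's lemma. So we assume from Lemma 3 onwards that all densities are smooth, with exponentially decaying derivatives.

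### A.2 Proofs of Section 2

**Lemma 1.** *The function z(s) is well defined, its supremum is attained, and $1/4<\alpha_c<1/e$. Let W be a centred log-concave variable on ℝ. If $z>z_c$, or if z > 0 and W is symmetric, then $P(G+W\ge z)>\bar\Phi(z)$.*

*Proof.* Let $f(z,s)=P\{G+s(\mathcal E-1)\ge z\}=E\min\{1,e^{(G-z)/s-1}\}$. With $k(u)=e^{u-1}-\mathbf 1\{u\ge0\}$,

$$f(z,s)-\bar\Phi(z)=s\varphi(z)\int_{-\infty}^1k(u)\,e^{-zsu-s^2u^2/2}\,du.$$

Since $uk(u)\le0$, the integral increases strictly in z, from −∞ to ∞. So it has a unique zero z(s), which is continuous in s.

If z ≥ s, the part of the integral over u < 0 is at least $e^{-1+zs-s^2}\ge1/e$ by Jensen's inequality. The part over [0,1] exceeds −1/e. Thus z(s) < s. As s → ∞ we have $f(z,s)=e^{-1}(1-z/s+O(s^{-2}))$, so z(s) tends to $z_{1/e}>0$ strictly from above. Hence the supremum is attained and $\alpha_c<1/e$.

Now take $z=z_{1/4}>2/3$, and write $f-\bar\Phi(z)=I_+(s)-I_-(s)$ with

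$$I_+(s)=\int_0^\infty e^{-1-t/s}\varphi(z-t)\,dt,\qquad I_-(s)=\int_0^s(1-e^{t/s-1})\varphi(z+t)\,dt.$$

Both increase with s. With $m=\exp(-1-z/s+1/(2s^2))$, their closed forms are $I_+=m\Phi(z-1/s)$ and $I_-=\frac14-\bar\Phi(z+s)-m\Phi(z+s-1/s)+I_+$. These give

$$I_+(2/3)>0.082>I_-(0.9),\qquad I_+(0.9)>0.104>I_-(1.3),$$
$$I_+(1.3)>0.13>I_-(2),\qquad I_+(2)>0.16>I_-(\infty).$$

Together with z(s) < s, this shows that $z(s)<z_{1/4}$ for all s. So $\alpha_c>1/4$.

For symmetric W the last claim follows from $P(|G+w|<z)<P(|G|<z)$ for w ≠ 0. In general we use the classical method of comparing with an exponential law. Put $\pi(a)=E(W-a)_+$, which is log-concave and at least −a. If π(z) = 0, then W ≤ z. The function Φ(·−z) is strictly convex on that range, so $E\Phi(W-z)>\bar\Phi(z)$.

Otherwise choose s with $se^{-1-z/s}=\pi(z)$. The corresponding function $\pi_*$ of $s(\mathcal E-1)$ equals −a for a ≤ −s, and $se^{-1-a/s}$ for a ≥ −s. On $[-s,\infty)$ the function $\log(\pi/\pi_*)$ is concave, nonnegative at −s and zero at z. Hence $\pi\ge\pi_*$ to the left of z and $\pi\le\pi_*$ to the right. Therefore

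$$P(G+W\ge z)-f(z,s)=\int\varphi'(a-z)\{\pi(a)-\pi_*(a)\}\,da\ge0.$$

Finally $f(z,s)>\bar\Phi(z)$, because z > z(s). □

Let $\kappa_n$ be the nth cumulant tensor of X, and put $b=E|X|^2X$. Then $\|\kappa_3\|^2=K\gamma_1$. We view $\kappa_n(\theta,\cdot)$ as a $K\times K^{n-2}$ matrix. The link between Appell polynomials, cumulants and the Poincaré inequality that is used next also appears in the proofs of (T1).

**Lemma 2.** *For n ≥ 3 we have $\|\kappa_n\|^2\le C_nK$ and $E_\theta\|\kappa_n(\theta,\cdot)\|_{\rm op}^4\le C_n/K$. Also $\operatorname{Var}|X|^2$, $|b|^2$ and $\operatorname{Var}\kappa_3(X,X,X)$ are at most CK.*

*Proof.* By (T1), every matrix J satisfies

$$\operatorname{Var}\langle JX,X\rangle\le C\|J\|^2.\tag{7}$$

Let $\Lambda(\xi)=\log Ee^{\langle\xi,X\rangle}$, and expand $e^{\langle\xi,x\rangle-\Lambda(\xi)}=\sum_k\langle P_k(x),\xi^{\otimes k}\rangle/k!$. For a symmetric tensor B of order k ≥ 1, put $P_B=\langle P_k,B\rangle$. Then $EP_B(X)=0$ and $\partial_iP_B=kP_{B(e_i,\cdot)}$. Induction with (T1) gives $EP_B(X)^2\le C_k\|B\|^2$.

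Let $L_kB=\kappa_{k+1}(\cdot,B)$. Comparing coefficients in the expansions of $\nabla\Lambda$ and of $\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda$ yields

$$E[XP_B]=L_kB,\qquad E[\langle JX,X\rangle P_B]=\kappa_{k+2}(J,B)+\sum_{j=1}^{k-1}\binom kj\langle J,(L_j\otimes L_{k-j})B\rangle.$$

The first identity gives $\|L_k\|_{\rm op}\le C_k$, and so $\|\kappa_n\|^2\le C_nK$. The second, with (7), gives $|\kappa_{k+2}(J,B)|\le C_k\|J\|\|B\|$.

Write $M=\kappa_n(\theta,\cdot)=\sum_i\theta_iM_i$. By these two bounds, $\sum M_iM_i^\top$ and $\sum M_i^\top M_i$ have operator norm at most $C_n$. Both have trace $\|\kappa_n\|^2\le C_nK$. The formula for the fourth moments of θ, with $\operatorname{tr}\{(M_iM_j^\top)^2\}\le\|M_iM_j^\top\|^2$, gives

$$E_\theta\operatorname{tr}\{(MM^\top)^2\}\le K^{-2}\Big(\big\|\sum M_iM_i^\top\big\|^2+2\big\|\sum M_i^\top M_i\big\|^2\Big)\le C_n/K.$$

Next, $|b|^2\le\operatorname{Var}|X|^2\le CK$ by Bessel's inequality and (7). Finally, (T1) and (7) give

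$$\operatorname{Var}\kappa_3(X,X,X)\le C\,E|\kappa_3(X,X,\cdot)|^2\le C(\|\kappa_3\|^2+|b|^2).\qquad\square$$

Define

$$\Delta(\theta)=\sum_{n\ge3}2^{-n}\min\{1,\|\kappa_n(\theta,\cdot)\|_{\rm op}\},\qquad A(\theta)=\frac{P(\langle\theta,X\rangle\ge z)-\alpha}{\varphi(z)},\qquad g=\nabla_SA.$$

By Lemma 2, $E_\theta\Delta=o(1)$.

**Lemma 3.** *For each ε > 0 there are δ, η ∈ (0,1), depending only on α and ε, with the following property. Let $\mu\in\mathcal M_K(\alpha)$, $\Delta(\theta)\le\eta$ and w ⊥ θ, and write A = A(θ) and g = g(θ). Then*

$$\big|q(\theta+w)-z-A-\langle g,w\rangle-\tfrac z2|w|^2\big|\le\varepsilon(|A|+|g|^2+|w|^2)\quad\text{if }|w|\le\delta,\tag{8}$$

$$q(\theta+w)\ge z+\eta|w|\quad\text{if }|w|\ge\delta.\tag{9}$$

*Proof.* Take any sequence of laws and of orthonormal pairs $(\theta_j,v_j)$ with $\Delta(\theta_j)\to0$. Put $(Y_j,W_j)=(\langle\theta_j,X\rangle,\langle v_j,X\rangle)$. A joint cumulant of order n ≥ 3 that involves $Y_j$ is bounded by $\|\kappa_n(\theta_j,\cdot)\|_{\rm op}$, which tends to zero.

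By (T4), a subsequence converges, with all moments, to an isotropic log-concave law. The cumulant generating function of the limit is analytic near zero and has no mixed terms. So the limit is the law of (G,W), with W independent of G. The variable W is symmetric if the original laws are.

Let $p_j$ be the density of $(Y_j,W_j)$, and put $F_j(a,s)=P(Y_j+sW_j\ge a)$. Differentiation gives

$$\partial_s^2F_j=-\partial_a(m_j^++m_j^-),\qquad m_j^\pm(a,s)=\int_{\pm y>0}y^2p_j(a-sy,y)\,dy.\tag{10}$$

Let $s_j\to0$. The functions $m_j^\pm(\cdot,s_j)$ are log-concave by (T3). They converge to $\varphi\cdot EW_\pm^2>0$ weakly, and hence locally uniformly by (T4). When concave functions converge to a differentiable limit, their derivatives converge too. Therefore $\partial_s^2F_j(z,s_j)\to z\varphi(z)$. Likewise, the density of $Y_j+s_jW_j$ tends to φ locally uniformly, and its upper α-quantile tends to z.

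The sequence was arbitrary. So for each ε′ > 0, if Δ(θ) and |w| are small enough, Taylor's formula and the mean value theorem give

$$P(\langle\theta+w,X\rangle\ge z)-\alpha=\varphi(z)\{A+\langle g,w\rangle+\tfrac z2|w|^2\}+O(\varepsilon'|w|^2),$$

$$q(\theta+w)-z=(1+O(\varepsilon'))\,\{P(\langle\theta+w,X\rangle\ge z)-\alpha\}/\varphi(z).$$

This proves (8), and fixes δ.

Suppose that (9) fails along a sequence with $\eta_j\to0$. Since $q(\theta+w)\ge c|w|$, the lengths $|w_j|$ are bounded, and we may assume that $|w_j|\to s\ge\delta$. In the limit, the upper α-quantile of G + sW is at most z. This contradicts Lemma 1. □

The next lemma is an Edgeworth expansion on the sphere that also holds for the gradient. Put $\tau(\theta)=\kappa_3(\theta,\theta,\theta)$, $\chi=(z^2-1)/6$ and $\tilde A=A-\chi\tau$.

**Lemma 4.** *We have*

$$E_\theta\tilde A=\frac{(z^3-3z)\gamma_2}{8K}+o(K^{-1}),\qquad E_\theta|\nabla_S\tilde A|^2=o(K^{-1}),\qquad\operatorname{Var}_\theta\tilde A=o(K^{-2}).$$

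*Proof.* Put $a=|X|^2/K-1$, $a'=|X'|^2/K-1$ and $r=\langle X,X'\rangle/K$. By Lemma 2 and (T2), their $L^p$ norms are at most $C_pK^{-1/2}$. So the complement of the event $\Omega=\{|a|,|a'|,|r|\le1/4\}$ has probability smaller than any power of 1/K.

*The mean.* We have $E_\theta P(\langle\theta,X\rangle\ge z)=E\psi_K(a)$, where $\psi_K(a)=\sigma\{\sqrt K\theta_1\ge z/\sqrt{1+a}\}$. On |a| ≤ 1/4, the first three derivatives of $\psi_K$ converge uniformly to those of $\bar\Phi(z/\sqrt{1+a})$. Hence

$$E\psi_K(a)=\psi_K(0)+\tfrac12\psi_K''(0)\,\frac{2+\gamma_2}{K}+O(K^{-3/2}),\qquad\psi_K''(0)\to\tfrac14(z^3-3z)\varphi(z).$$

For Gaussian X the left side is α and $\gamma_2=0$. Subtracting this case, and using $E_\theta\tau=0$, gives the first claim.

*An identity for the gradient.* Given X and X′, the pair $\mathbf y=(y,y')=(\langle\theta,X\rangle,\langle\theta,X'\rangle)$ has density

$$p_K(\mathbf y)=\frac{K-2}{2\pi K\sqrt{\det\Xi}}\Big(1-\frac{\mathbf y^\top\Xi^{-1}\mathbf y}{K}\Big)_+^{(K-4)/2},\qquad\Xi=\begin{pmatrix}1+a&r\\r&1+a'\end{pmatrix}.$$

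On Ω and for large K, its derivatives in (a,a′,r) up to order four are bounded by $Ce^{-c|\mathbf y|^2}$. They converge to the derivatives of the N(0,Ξ) density.

Up to an additive constant, $\tilde A(\theta)=Eh(\langle\theta,X\rangle)$ with $h(y)=\mathbf 1\{y\ge z\}/\varphi(z)-\chi(y^3-3y)$. The derivative of h is the measure $\nu=\delta_z/\varphi(z)-3\chi(y^2-1)\,dy$. Since $\langle X-y\theta,X'-y'\theta\rangle=Kr-yy'$, we obtain

$$E_\theta|\nabla_S\tilde A|^2=E[Kr\Psi_0(a,a',r)-\Psi_1(a,a',r)],\qquad\Psi_j=\iint(yy')^jp_K\,d\nu\,d\nu.\tag{11}$$

To justify (11), mollify $\delta_z$ and use dominated convergence. Indeed, $|\Psi_j|$ is at most $(\det\Xi)^{-1/2}$ times a polynomial in |X| and |X′|. Moreover,

$$E(\det\Xi)^{-1}=K^2E\{|X|^{-2}\operatorname{dist}(X',\mathbb RX)^{-2}\}\le CK^2,$$

because three-dimensional marginals have bounded densities. By Hölder's inequality, the complement of Ω contributes $O(K^{-2})$ to (11).

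*Comparison with a rotated copy.* Replace X′ by OX′, where O is an independent uniformly distributed orthogonal matrix. Then a and a′ are unchanged, and r becomes a variable r° that obeys the same bounds. The right side of (11) becomes zero, since $Eh(\langle\theta,OX'\rangle)$ does not depend on θ.

Subtract this version from (11). Expand $\Psi_0$ to order three and $\Psi_1$ to order two at the origin. The remainders contribute $O(K^{-3/2})$. What is left involves only

$$d_{ijk}=E[a^ia'^j(r^k-r^{\circ k})]=K^{-k}\langle S_{ik},S_{jk}\rangle,\qquad i+j+k\le4.$$

Here $S_{ik}$ is the component of $E[a^iX^{\otimes k}]$ orthogonal to the orthogonally invariant tensors. We have $S_{i0}=S_{01}=S_{02}=0$, so the Taylor polynomial of $\Psi_1$ contributes nothing. Up to exchanging i and j, six terms remain. By Bessel's inequality, (7) and Lemma 2,

$$\begin{aligned}d_{111}&\le K^{-1}Ea^2=O(K^{-2}),&d_{003}&=K^{-3}\|\kappa_3\|^2=O(K^{-2}),\\|d_{211}|&\le K^{-1}(Ea^4\,Ea^2)^{1/2}=O(K^{-5/2}),&d_{112}&\le CK^{-2}Ea^2=O(K^{-3}),\\|d_{103}|&=K^{-3}|E[a\,\kappa_3(X,X,X)]|=O(K^{-3}),&d_{004}&\le K^{-4}\|\kappa_4\|^2=O(K^{-3}).\end{aligned}$$

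Consequently

$$E_\theta|\nabla_S\tilde A|^2=K\{d_{111}\,\partial_a\partial_{a'}\Psi_0(0)+\tfrac12d_{003}\,\partial_r^2\Psi_0(0)\}+O(K^{-3/2}).$$

On the Gaussian density, $\partial_a=\frac12\partial_y^2$ and $\partial_r=\partial_y\partial_{y'}$. So both derivatives of $\Psi_0$ converge to multiples of $(\int\varphi''d\nu)^2$. This integral equals $z^2-1-6\chi=0$, which proves the second claim. The third follows from the spherical Poincaré inequality $\operatorname{Var}_\theta f\le E_\theta|\nabla_Sf|^2/(K-1)$. □

**Lemma 5.** *We have $E_\theta\tau^2\le C/K^2$ and $E_\theta|\nabla_S\tau|^2\le C/K$. Suppose that K → ∞ along a sequence with $\gamma_1\to\bar\gamma_1$ and $|b|^2/K\to\beta$. Then $K\tau$ converges in law to $N(0,6\bar\gamma_1+9\beta)$, and $K|\nabla_S\tau|^2\to18\bar\gamma_1+9\beta$ in probability.*

*Proof.* Write θ = Γ/|Γ| with Γ standard Gaussian, and let $f(\Gamma)=\kappa_3(\Gamma,\Gamma,\Gamma)/\sqrt K$. Wick's formula gives

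$$Ef^2=6\gamma_1+9|b|^2/K,\qquad E|\nabla f|^2=18\gamma_1+9|b|^2/K.$$

The moment bounds follow by homogeneity. By (T2) we have $E|\nabla f|^4\le C$, and by Lemma 2 we have $E\|\nabla^2f\|_{\rm op}^4\le C/K$. The Gaussian Poincaré inequality then gives $\operatorname{Var}|\nabla f|^2\to0$.

The second order Poincaré inequality (Chatterjee, 2009, Theorem 2.2) bounds the total variation distance between f(Γ) and $N(0,Ef^2)$ by

$$2\sqrt5\,\big(E|\nabla f|^4\,E\|\nabla^2f\|_{\rm op}^4\big)^{1/4}/Ef^2.$$

This tends to zero unless $Ef^2\to0$, in which case f → 0 in probability. It remains to use $|\Gamma|^2/K\to1$ and $|\nabla_S\tau|^2=|\nabla\tau|^2-9\tau^2$. □

By Lemmas 2, 4 and 5, for fixed L and η the set

$$\mathcal G(L,\eta)=\{\theta:\Delta\le\eta,\ |A|+|g|^2\le L/K\}\quad\text{has}\quad\sigma(\mathcal G)\ge1-C/L-o(1).\tag{12}$$

**Lemma 6.** *For $\mu\in\mathcal M_K(\alpha)$ and every Borel subset B of the sphere, $E_\theta[(\rho/z)^K\mathbf 1_B]\le C\sigma(B)^{1/2}+o(1)$.*

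*Proof.* Apply Lemma 3 with ε = z/32, and fix L such that $\mathcal G=\mathcal G(L,\eta)$ has measure at least 1/2 for large K. Let d = d(θ) be the geodesic distance from θ to $\mathcal G$. By isoperimetry, d < π/2 almost surely, and

$$\sigma(d>t)\le\sigma(\theta_1>\sin t)\le\cos^{K-1}t\le e^{-(K-1)t^2/2},\qquad0\le t\le\pi/2.\tag{13}$$

Write $\theta=\theta_0\cos d+v\sin d$, with $\theta_0\in\mathcal G$ and v a unit vector orthogonal to $\theta_0$. Put $u_t=\theta_0\cos t+v\sin t$. By (8), there is a constant $t_0>0$ such that for $0\le t\le t_0$,

$$q(u_t)\le\cos t\,\{z+(z/2+2\varepsilon)\tan^2t+C/K\}\le z\exp(t^2/8+C/K).$$

Here we used $\cos t\,(1+\frac12\tan^2t)=1+O(t^4)$. Since $\rho(\theta)\theta\in D_\alpha$, we also have $\rho(\theta)\cos(d-t)\le q(u_t)$.

If $d\le t_0$, take t = d. Then $(\rho/z)^{2K}\le Ce^{Kd^2/4}$, which has bounded mean by (13). The Cauchy–Schwarz inequality gives the term $C\sigma(B)^{1/2}$.

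If $d>t_0$, take $t=t_0$ and use $\cos d\le\cos(d-t_0)\cos t_0$. This gives $\rho/z\le e^{-3t_0^2/8+C/K}/\cos d$. Since also $\rho\le\alpha^{-1/2}$,

$$(\rho/z)^K\le Ce^{-cK}\min\{C^K,Z\},\qquad Z=(\cos d)^{-(K-1)}.$$

By (13), $\sigma(Z>y)\le1/y$. So this part has mean at most $CKe^{-cK}$. □

Write $\mathrm{HD}(x)$ and $\mathrm{HD}_N(x)$ for the depths under μ and $\mu_N$.

**Lemma 7.** *Let K and N/K be large enough, with $N\le K^3$. If $\mathrm{HD}(x)\ge\alpha/4$, then $E\,\mathrm{HD}_N(x)\le\mathrm{HD}(x)-c(K/N)^{2/3}$.*

*Proof.* Chebyshev's inequality gives |x| ≤ C. Let u be a unit normal that attains HD(x). Put $Y=\langle u,X-x\rangle$, and let V be the projection of X − x on $u^\perp$. For each unit v ⊥ u, the density of $(Y,\langle v,V\rangle)$ is at most $Ce^{-c|y|}$ by (T4). It is at least c on the disc of radius c around the origin by (T5).

The functions $m^\pm$ of (10), formed from this pair, thus lie between positive constants for small |a| and |s|. By log-concavity, their derivatives at a = 0 are bounded. The function $w\mapsto P(Y+\langle w,V\rangle\ge0)$ on $u^\perp$ is minimal at zero, and it is at most 1. Hence

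$$P(Y+\langle w,V\rangle\ge0)\le\mathrm{HD}(x)+C|w|^2\quad\text{for all }w\perp u.\tag{14}$$

We now tilt the halfspace away from the observations near its boundary. Put $s=(K/N)^{1/3}$ and $\lambda=ts^2/K$, where t is a small constant. Define

$$\xi_i=V_i\mathbf 1\{|Y_i|\le s\},\qquad w=-\lambda\sum_{i=1}^N(\xi_i-E\xi_i),\qquad w'=w+\lambda\xi_1.$$

Then w′ is independent of the first observation. The upper density bound, applied to each coordinate of V, gives $E|\xi_1|^2\le CKs$. So $E|w'|^2\le C\lambda^2NKs=Ct^2s^2$. By exchangeability,

$$\begin{aligned}E\,\mathrm{HD}_N(x)&\le P(Y_1+\langle w,V_1\rangle\ge0)\\&=P(Y_1+\langle w',V_1\rangle\ge0)-P\big(|Y_1|\le s,\ 0\le Y_1+\langle w',V_1\rangle<\lambda|V_1|^2\big).\end{aligned}$$

By (14), the first term is at most $\mathrm{HD}(x)+Ct^2s^2$.

For the second term, note that $P(|V_1|^2<K/2)=O(K^{-2})$ by Lemma 2 and (T2). Also $P(|w'|\le s)\ge1/2$ for small t. Condition on such a w′, write it as |w′|v, and put $W=\langle v,V_1\rangle$. For a small constant c′, the event

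$$\{|W|\le c',\ 0\le Y_1+|w'|W<ts^2/2\}$$

implies $|Y_1|\le s$. By the lower density bound, it has probability at least $cts^2$. Thus

$$E\,\mathrm{HD}_N(x)\le\mathrm{HD}(x)+Ct^2s^2-cts^2+O(K^{-2}).$$

Choose t small and use $s^2\ge K^{-4/3}$. □

**Proof of Theorem 1**

Fix L and ε ∈ (0,z/4), and take η from Lemma 3. For $\theta\in\mathcal G(L,\eta)$ and large K, (9) shows that the infimum in (6) may be restricted to |w| ≤ δ. The quadratic expression in (8) is minimal at w = −g/z, so

$$\Big|\rho-z-A+\frac{|g|^2}{2z}\Big|\le\frac{C\varepsilon L}{K}.$$

By (12), and since ε and L are arbitrary, the left side is o(1/K) in probability.

It suffices to consider sequences along which $\gamma_1\to\bar\gamma_1$, $\gamma_2\to\bar\gamma_2$ and $|b|^2/K\to\beta$. By Lemmas 4 and 5, $K\log(\rho/z)$ then converges in law to a normal variable with mean and variance

$$m=\frac{z^2-3}{8}\bar\gamma_2-\frac{\chi^2(18\bar\gamma_1+9\beta)}{2z^2},\qquad v=\frac{\chi^2(6\bar\gamma_1+9\beta)}{z^2}.$$

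Lemma 6 gives uniform integrability of $(\rho/z)^K$. So (6) yields $\log R_\alpha\to m+v/2$. The terms in β cancel, and

$$m+\frac v2=\frac{z^2-3}{8}\bar\gamma_2-\frac{6\chi^2}{z^2}\bar\gamma_1=\lim Q_\alpha.$$

This proves the first claim. Since $Q_\alpha$ is bounded, the second claim follows for large K. For the finitely many remaining dimensions it follows from $c\le\rho\le\alpha^{-1/2}$. □

**Proof of Theorem 2**

Constants may depend on n here. We have $\gamma_1=4n/K$ and $\gamma_2=6n/K$, so $Q_\alpha\to0$.

Centre the exponential coordinates and collect them in $W\in\mathbb R^n$. Let $\tilde q(w)$ be the upper α-quantile of $G+\langle w,W\rangle$. The implicit function theorem gives $\tilde q(w)=z+z|w|^2/2+O(|w|^3)$. Let $s_*$ attain the supremum in Definition 1. Since $z\le z(s_*)$, we have $\tilde q(s_*e_i)\le z$ for each i.

Over a point $x\in\mathbb R^n$, the section of $D_\alpha$ is empty or a centred ball in $\mathbb R^{K-n}$. It is empty if $|x|>\alpha^{-1/2}$. A nonempty section has radius $r(x)\le\tilde q(w)-\langle w,x\rangle$ for every w. Take in turn w = x/z, $w=s_*e_i$, and a small multiple of x. This gives

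$$r(x)\le z-\frac{|x|^2}{2z}+O(|x|^3),\qquad r(x)\le z-s_*x_i,\qquad r(x)\le z-c|x|^2.$$

Put r = 0 for empty sections, and substitute $x=z\xi/\sqrt K$. Then

$$R_\alpha=\frac{\omega_{K-n}}{\omega_KK^{n/2}}\int_{\mathbb R^n}\{r(z\xi/\sqrt K)/z\}^{K-n}\,d\xi.$$

The prefactor tends to $(2\pi)^{-n/2}$. The integrand is at most $e^{-c|\xi|^2}$. Its upper limit is at most $e^{-|\xi|^2/2}$, and is zero if some $\xi_i>0$. Fatou's lemma gives $\limsup R_\alpha\le2^{-n}$. □

**Proof of Corollary 1**

Parts (i) and (ii) follow from Theorem 1, which is uniform in t.

For (iii), the ratio of two positive probability densities tends to 1 uniformly if and only if the oscillation of its logarithm tends to zero. By Theorem 1, this happens exactly when the oscillation of $Q_\alpha(\mu_t)-Q_{\alpha'}(\mu_t)$ tends to zero. This difference equals

$$(z_\alpha^2-z_{\alpha'}^2)\Big(\frac{\gamma_2}8-\frac{\gamma_1}6+\frac{\gamma_1}{6z_\alpha^2z_{\alpha'}^2}\Big).$$

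Two pairs of distinct levels with different products $z_\alpha z_{\alpha'}$ give linearly independent combinations of $\gamma_1$ and $\gamma_2$. □

**Proof of Theorem 3**

*Upper bound.* If $\mathrm{HD}(x)<\alpha/4$, apply the binomial tail bound to a halfspace that attains the depth. Since $\mathrm{HD}(x)\le Ce^{-c|x|}$, this gives

$$P(x\in D_{\alpha,N})\le\{e\,\mathrm{HD}(x)/\alpha\}^{\alpha N}\le(e/4)^{\alpha N-K}(Ce^{-c|x|})^K.$$

The integral of the right side is at most $(e/4)^{\alpha N}C^K\omega_K$. This is $o(\operatorname{vol}D_\alpha)$, because N/K → ∞.

Suppose that $E\,\mathrm{HD}_N\le\mathrm{HD}-\varepsilon$ on $D_{\alpha/4}$ for some small ε ≥ 0. The value ε = 0 is always allowed. Let Z ≥ 0 satisfy $P(Z\ge t)=e^{-2t^2}$. For $x\in D_{\alpha/4}$, McDiarmid's inequality gives

$$P(x\in D_{\alpha,N})\le P\{\mathrm{HD}(x)\ge\alpha+\varepsilon-Z/\sqrt N\}.$$

Integrating over $D_{\alpha/4}$ and using (5), we obtain

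$$\frac{E\operatorname{vol}D_{\alpha,N}}{\operatorname{vol}D_\alpha}\le Ee^{-cK\varepsilon+CKZ/\sqrt N}+o(1)\le\exp\Big\{-cK\varepsilon+\frac{CK}{\sqrt N}+\frac{CK^2}N\Big\}+o(1).\tag{15}$$

If $N\le K^3$, Lemma 7 allows $\varepsilon=c(K/N)^{2/3}$. The last two terms of the exponent are then $o(K\varepsilon)$. If $N>K^3$, take ε = 0. This proves (ii).

*Lower bound.* Let $N/K^{5/2}\to\infty$. By (15), $E\operatorname{vol}D_{\alpha,N}\le(1+o(1))\operatorname{vol}D_\alpha$. For (i) it therefore suffices to show that $E\operatorname{vol}(D_\alpha\setminus D_{\alpha,N})=o(\operatorname{vol}D_\alpha)$.

Take η as in the proof of Lemma 6, and fix L and ζ > 0. Consider the points rθ with $\theta\in\mathcal G(L,\eta)$ and $0\le r\le\rho(\theta)-\zeta/K$. By (12), Lemma 6 and Theorem 1, they fill $D_\alpha$ up to a fraction $C\zeta+CL^{-1/2}+o(1)$. Since L and ζ are arbitrary, it is enough to show that each such point lies in $D_{\alpha,N}$ with probability tending to 1, uniformly.

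Consider a halfspace with rθ on its boundary and with inner normal u. If $\langle u,\theta\rangle\le0$, it contains the origin and has mass at least α + c, so (3) applies. Otherwise it contains one of the halfspaces

$$H_w=\{y:\langle\theta+w,y\rangle\ge r_0\},\qquad w\perp\theta,\quad r_0=\rho(\theta)-\zeta/K.$$

By (6), $q(\theta+w)-r_0\ge\zeta/K$. By (8), this difference is also at least $c|w|^2-CL/K$ for |w| ≤ δ. By (9), it is at least $\eta|w|-CL/K$ for |w| ≥ δ. With (4), these bounds give

$$\mu(H_w)-\alpha\ge c_{L,\zeta}\big(K^{-1}+\min\{|w|^2,1\}\big).\tag{16}$$

We claim that for $K^{-1/2}\le s\le2$,

$$E\sup_{|w|\le s}|(\mu_N-\mu)(H_w)|\le C\Big(\sqrt{\frac{Ks}N}+\frac{K\log^2N}N\Big).\tag{17}$$

This is a chaining bound. The planar density bound in (T4) gives $\mu(H_w\triangle H_{w'})\le C|w-w'|$. Choose nets of the ball of radius s, with mesh $2^{-j}s$ and at most $(3\cdot2^j)^K$ points. Start from the net {0}, which contributes at most $N^{-1/2}$. By Bernstein's inequality, the largest increment between levels j − 1 and j has mean at most

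$$C\big(\sqrt{2^{-j}sKj/N}+Kj/N\big).$$

Stop at the first level whose mesh is at most $N^{-2}$. If w′ is the point of this net nearest to w, then

$$H_w\triangle H_{w'}\subset\{y:|\langle\theta+w',y\rangle-r_0|\le1/N\}\cup\{y:|y|>N\}.$$

The set on the right has mass at most 3/N. By Bernstein's inequality, its largest empirical mass over all w′ in the net has mean at most $CK\log N/N$. Summing these contributions proves (17).

Divide (17) by $s^2$ and sum over the values $s=2^jK^{-1/2}\le2$, j ≥ 0. Use (3) for |w| ≥ 1. We obtain

$$E\sup_w\frac{|(\mu_N-\mu)(H_w)|}{K^{-1}+\min\{|w|^2,1\}}\le C\Big(\frac{K^{5/4}}{\sqrt N}+\frac{K^2\log^2N}N\Big)\to0.$$

By (16), all the $H_w$ have empirical mass at least α with probability tending to 1. This proves (i).

Finally, if the ratio of the volumes tends to 1 in probability, then its mean has lower limit at least 1. By (ii), this forces $N/K^{5/2}\to\infty$. □

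**Proof of Corollary 2**

Let V(t) and $V_N(t)$ be the population and sample volumes. Theorem 3(i) gives $E\int|V_N-V|=o(\int V)$. So the sample weights are defined with probability tending to 1. Their $L^1$ distance from $w_\alpha$ is at most $2\int|V_N-V|/\int V$, which tends to zero in probability.

The supremum in the corollary is at most this distance plus

$$\int w_\alpha(t)\sup_y|\mathrm{HD}(y;\mu_{t,N})-\mathrm{HD}(y;\mu_t)|\,dt,$$

where $\mu_{t,N}$ is the empirical cross-section. By (3), the last term has mean at most $C\sqrt{K/N}$. The same argument applies on a grid. □
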